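\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{metatheorem}{Meta-Theorem}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\PROP}{\mathrm{PROP}}
\newcommand{\mFS}{\mathrm{mFS}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\vmax}{v_{\max}}

\title{Fair Schedules using Small Delays:\\ Proportional and Maximin Shares with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fair schedules on $m$ identical machines, where each machine has its own valuation of the jobs and every job must be processed. Jansen, Lassota, Tutas and Vetta gave parameterized algorithms that find the fairest schedule meeting all deadlines. We show that this schedule can be arbitrarily unfair, and we determine how much lateness proportional fairness requires.

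Our main result is that \emph{any} schedule can be made fair by reassigning the jobs and delaying each one by at most $(1-\frac1m)\pmax$, where $\pmax$ is the largest processing time. For arbitrary valuations, even non-monotone ones, each machine receives its minimax share up to adding one job and removing one job. For additive goods, or additive chores, we obtain proportionality up to one job, in polynomial time. The constant $1-\frac1m$ is optimal for every $m$, even for proportionality up to any fixed number of jobs.

For maximin shares (MMS) in feasible instances with additive valuations, the same lateness gives a $(2-\frac1m)$-approximation for chores. For goods, a $(\frac12-\varepsilon)$-approximation exists with lateness $O(\pmax/\varepsilon^2)$, whereas for $m\ge5$ lateness below $\pmax/3$ guarantees no positive fraction. Finally, for integer data, exact MMS schedules exist with no lateness once $m$ is large in terms of the number of deadlines, $\pmax$ and the largest absolute value. Hence MMS scheduling with deadlines is fixed-parameter tractable in these three parameters, without the number of machines.
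\end{abstract}

\section{Introduction}
Suppose that a dispatcher has found a schedule in which every job is on time. The machines are people, say drivers or shift workers, and they disagree about which jobs are desirable. Can the jobs be reassigned so that everybody is treated fairly? If not, how long must the customers wait for this to become possible?

Jansen, Lassota, Tutas and Vetta~\cite{JLTV24} studied this setting with maximin shares as the measure of fairness. Their algorithms find the fairest schedule that meets all deadlines, but they do not say how fair that schedule is. Their last result is a warning: under hard deadlines, envy cannot be bounded by any fixed number of jobs. We will see that maximin shares fail just as badly, already for processing times $1$ and $3$ and values $0$ and $1$.

The main message of this paper is that a delay of less than one job length restores proportionality, up to one job. The bound stays below $\pmax$ however many machines, jobs and deadlines there are. We first describe the problem formally.

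\subsection{The Model}
There are $m\ge2$ identical machines and a set $\jobs$ of $n$ jobs. Job $j$ has a processing time $p_j$ and a deadline $d_j$, both non-negative integers. A \emph{track} is a sequence of jobs with start times $S(j)\ge0$ and completion times $C(j)=S(j)+p_j$, in which no job starts before its predecessor completes. A \emph{schedule} gives each machine a possibly empty track, and contains every job exactly once. The set $\jobs_i$ of jobs on machine $i$ is its \emph{bundle}.

A schedule has \emph{lateness} at most $\delta$ if $C(j)\le d_j+\delta$ for all $j$. A bundle is \emph{feasible} if one machine can process it on time. Equivalently, for every deadline $d$, its jobs due by $d$ have total processing time at most $d$. Let $\mathcal F$ be the set of partitions of $\jobs$ into $m$ feasible bundles. Whenever we discuss deadlines, we assume that the instance is feasible, that is, $\mathcal F\ne\emptyset$.

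A \emph{$\delta$-delay} of a schedule $\sigma$ is a schedule in which every job starts no earlier than in $\sigma$, and at most $\delta$ later. Jobs may change machines. So a $\delta$-delay of an on-time schedule has lateness at most $\delta$, and it respects any release dates that $\sigma$ respects.

Machine $i$ has a valuation $v_i:2^{\jobs}\to\mathbb R$ with $v_i(\emptyset)=0$. Unless stated otherwise it is additive. Then a job may be a \emph{good} ($v_i(j)\ge0$) or a \emph{chore} ($v_i(j)\le0$), and we speak of \emph{mixed manna} when both occur. The \emph{maximin share}~\cite{Bud11,JLTV24}, the \emph{proportional share} and the \emph{minimax share}~\cite{BL16} are
\[
\MMS_i=\max_{(B_1,\dots,B_m)\in\mathcal F}\min_k v_i(B_k),\qquad
\PROP_i=\frac{v_i(\jobs)}{m},\qquad
\mFS_i=\min_{(B_1,\dots,B_m)}\max_k v_i(B_k).
\]
The last minimum ranges over all partitions of $\jobs$ into $m$ bundles. Additive valuations satisfy $\MMS_i\le\PROP_i\le\mFS_i$, and the second inequality also holds for subadditive valuations.

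Two sets of jobs are \emph{neighbours} if one arises from the other by adding at most one job and removing at most one job. In particular, each set is its own neighbour. Suppose that $\jobs_i$ has a neighbour worth at least $\PROP_i$. For goods only the addition is useful, and for chores only the removal. In these two cases the condition is exactly \emph{proportionality up to one job} (PROP1)~\cite{CFS17}.

As in~\cite{JLTV24}, $\pmax$ is the largest processing time and $\#d$ is the number of distinct deadlines. For integer additive valuations, $\vmax$ is the largest absolute value of a job.

\subsection{Our Results}
We group the results into three meta-theorems. The first is our main result.

\begin{metatheorem}\label{meta:1}
For arbitrary valuations, every schedule has a $(1-\frac1m)\pmax$-delay in which the bundle of each machine $i$ has a neighbour worth at least $\mFS_i$. For subadditive valuations, and with $\PROP_i$ in place of $\mFS_i$, it can be computed in polynomial time from the schedule and value queries. For every $m$, the constant $1-\frac1m$ is optimal.
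\end{metatheorem}

The guarantee holds job by job, so it does not matter which objective the dispatcher optimized. For instance, the makespan and the maximum flow time grow by a factor of at most $2-\frac1m$. The theorem extends to travel times of at most $\tau$ between consecutive jobs, with $\pmax+2\tau$ in place of $\pmax$.

The second meta-theorem shows that lateness of order $\pmax$ also yields constant-factor maximin share guarantees, and that for goods it is necessary.

\begin{metatheorem}\label{meta:2}
Let the valuations be additive.
\begin{enumerate}
\item[(i)] With lateness at most $(1-\frac1m)\pmax$, every machine can obtain a $(2-\frac1m)$-approximation of its maximin share for chores, and value at least $\MMS_i-2\vmax$ for integer mixed manna.
\item[(ii)] For goods and $0<\varepsilon<\frac12$, every machine can obtain $(\frac12-\varepsilon)\MMS_i$ with lateness at most $(4/\varepsilon^2+3)\pmax$.
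\item[(iii)] For goods and every $m\ge5$, lateness below $\pmax/3$ guarantees no positive fraction of the maximin share, even with values in $\{0,1\}$.
\end{enumerate}
\end{metatheorem}

Part (ii) is an existence statement, because its proof starts from partitions that attain the maximin shares. The third meta-theorem describes a regime in which no lateness is needed.

\begin{metatheorem}\label{meta:3}
For integer additive mixed manna, let $D=\#d\,(\pmax+1)(2\vmax+1)$. There is $m_0=D^{O(\#d\cdot D)}$ such that every feasible instance with $m\ge m_0$ has an on-time schedule giving every machine its full maximin share. Consequently, MMS scheduling with deadlines is fixed-parameter tractable (FPT) with parameters $\{\#d,\pmax,\vmax\}$.
\end{metatheorem}

The algorithm also optimizes the additive and welfare objectives of~\cite{JLTV24}, and the multiplicative objective with ratios capped at $1$. In~\cite{JLTV24} the larger set $\{m,\#d,\pmax,\vmax\}$ is stated to be minimal. The reduction given there for dropping $m$ asks whether every machine can reach the value $0$, which is not its maximin share in that instance. That reduction therefore concerns \emph{prescribed} targets. For the maximin shares themselves, $m$ can be dropped.

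\subsection{Related Work}
Much of the work on fairness under scheduling constraints allows jobs to remain unassigned. Li, Li and Zhang~\cite{LLZ21} give constant-factor MMS guarantees for jobs with time windows, and Hummel~\cite{Hum24} proves a $\frac12$-guarantee for hereditary set systems. Borst, Shahkarami and Vaish~\cite{BSV26} bound the loss of efficiency caused by envy-freeness up to one job (EF1) in interval scheduling. They exchange the tails of two machines and discard an interval at the crossing. We also exchange tails, but we delay jobs instead of discarding them, so we must keep the delays from accumulating. For divisible resources, exchanging tails is the long-knife cut of multi-layered cake cutting~\cite{HIS20,IM21}.

For complete allocations of additive goods, Biswas and Barman~\cite{BB18} prove that EF1 is attainable under cardinality constraints. One can also attain EF1 while balancing one common additive function up to one item~\cite{BLLST23,BELS25}. This gives our lateness bound for additive goods with a \emph{single} deadline. It does not control the loads at intermediate times.

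Our main proof uses the envy-free matchings of Kuhn's lone divider method~\cite{Kuhn67,AS22}. Bogomolnaia and Moulin~\cite{BM23} use that method to guarantee a minimax utility for a divisible resource under general continuous preferences.

Without constraints, it is known that having many agents helps. The best MMS ratio tends to $1$~\cite{FG26a,LLTWZ26}, and the worst-case loss is $\Theta(1/\log m)$~\cite{FG26b,EGMMS}. For integer goods or integer chores, exact allocations exist if $|\MMS_i|\le c\log m$ for all $i$ and a suitable constant $c>0$~\cite{EGMMS}. We claim no novelty for the unconstrained case of Meta-Theorem~\ref{meta:3}. Its contribution is the treatment of hard deadlines, under which a large number of machines does not help in general, by Meta-Theorem~\ref{meta:2}(iii). The instances of Feige and Grinberg~\cite{FG26b} show that $m_0$ must be at least exponential in $\vmax$.

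\section{Overview}
Section~\ref{sec:delay} proves the upper bound in Meta-Theorem~\ref{meta:1} and derives Meta-Theorem~\ref{meta:2}(i). We deform one track into another by moving the point at which their tails are exchanged. This costs a total delay of $\pmax$, which may be split between the two resulting tracks in any proportion. We hand out one of these tracks and keep the other. The split is chosen so that the \emph{sum} of the delays of the kept tracks grows by only $\pmax/m$. There are at most $m-1$ such steps.

Section~\ref{sec:goods} proves Meta-Theorem~\ref{meta:2}(ii). Machines that are content with one job are matched to one. The others average over their own maximin partitions, and we round the resulting fractional schedule.

Section~\ref{sec:exact} proves Meta-Theorem~\ref{meta:3}. We split the machines into few teams, each of which behaves almost like a single valuation. One team proposes a partition. Every other team takes a representative sample of its bundles and divides them again. Only a few machines are left out, and they choose bundles from the proposed partition. A compression argument then reduces the general case to bundles of bounded size.

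The lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:travel} adds travel times, and Section~\ref{sec:envy} discusses envy-freeness.

\section{Fair Schedules with Delay $(1-\frac1m)\pmax$}\label{sec:delay}
Write $P=\pmax$. We begin with two tracks.

\begin{lemma}\label{lem:cross}
Let $A$ and $B$ be tracks on disjoint sets of jobs, and let $0\le\beta\le P$. In polynomial time we can find pairs of tracks $(X_s,Y_s)$, for $s=0,\dots,N$ with $N\le n$, each partitioning the jobs of $A$ and $B$, such that:
\begin{enumerate}
\item[(a)] $X_0$ has the jobs of $B$, $X_N$ has the jobs of $A$, and the job sets of $X_{s-1}$ and $X_s$ are neighbours;
\item[(b)] in $X_s$, the jobs from $A$ keep their start times and the jobs from $B$ start $P-\beta$ later;
\item[(c)] in $Y_s$, the jobs from $B$ keep their start times and the jobs from $A$ start $\beta$ later.
\end{enumerate}
\end{lemma}
\begin{proof}
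Let $A=(a_1,\dots,a_k)$ and $B=(b_1,\dots,b_l)$, and let $S$ and $C$ refer to the times in these tracks. For a state $(x,y)$ put
\[
X=(a_1,\dots,a_x,b_{y+1},\dots,b_l),\qquad Y=(b_1,\dots,b_y,a_{x+1},\dots,a_k),
\]
timed as in (b) and (c). Both are tracks provided that
\begin{align}
C(a_x)&\le S(b_{y+1})+P-\beta,\label{eq:I}\\
C(b_y)&\le S(a_{x+1})+\beta.\label{eq:II}
\end{align}
A condition that mentions a nonexistent job is void. Call a state \emph{valid} if it satisfies both conditions. The state $(0,0)$ is valid. It suffices to show that, from a valid state $(x,y)\ne(k,l)$, we can increase $x$, or $y$, or both by one and remain valid.

Increasing $x$ preserves~\eqref{eq:II}, and increasing $y$ preserves~\eqref{eq:I}. So if $y=l$ we may increase $x$, and if $x=k$ we may increase $y$. Now let $x<k$ and $y<l$, and suppose that both single steps fail. Then
\begin{align*}
C(a_{x+1})&>S(b_{y+1})+P-\beta\ \ge\ C(b_{y+1})-\beta,\\
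C(b_{y+1})&>S(a_{x+1})+\beta\ \ge\ C(a_{x+1})-(P-\beta).
\end{align*}
We have $S(a_{x+2})\ge C(a_{x+1})$ and $S(b_{y+2})\ge C(b_{y+1})$ whenever these jobs exist. Hence the first line gives~\eqref{eq:II} for the state $(x+1,y+1)$, and the second line gives~\eqref{eq:I}.
\end{proof}

We treat all our fairness guarantees at once. Suppose that each machine \emph{likes} certain sets of jobs. Call a machine \emph{reasonable} if, in every partition of $\jobs$ into $m$ bundles, it likes all the bundles or it likes all the neighbours of some bundle.

\begin{lemma}\label{lem:engine}
If all machines are reasonable, then every schedule $\sigma$ has a $(1-\frac1m)P$-delay in which every machine likes its bundle. It can be found in polynomial time, given a test for whether a machine likes a set.
\end{lemma}
\begin{proof}
We maintain $m$ tracks that contain every job exactly once, starting with those of $\sigma$. Start times never decrease. Let $\del(A)$ be the largest amount by which a job of track $A$ starts later than in $\sigma$, and let it be $0$ for an empty track. At any moment, $k$ tracks are \emph{open} and $k$ machines are \emph{waiting}. The other tracks are \emph{closed} and belong to the other machines. Initially $k=m$. We keep three invariants.
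\begin{enumerate}
\item[(I1)] The values $\del(A)$ of the open tracks sum to at most $(m-k)P/m$.
\item[(I2)] Every closed track $A$ is liked by its owner and has $\del(A)\le(1-\frac1m)P$.
\item[(I3)] For every waiting machine, every closed bundle has a neighbour that this machine does not like.
\end{enumerate}
While $k\ge1$, we close at least one track as follows.

\smallskip\noindent\emph{Case 1: every open track is liked by some waiting machine.}
For a set $\mathcal T$ of open tracks, let $\Gamma(\mathcal T)$ be the set of waiting machines that like a track in $\mathcal T$. Choose an inclusion-minimal nonempty $\mathcal T$ with $|\Gamma(\mathcal T)|\le|\mathcal T|$. One exists, since the set of all open tracks satisfies the inequality. Every nonempty proper subset $\mathcal T'$ has $|\Gamma(\mathcal T')|>|\mathcal T'|$. It follows that $|\Gamma(\mathcal T)|=|\mathcal T|$: use the case assumption if $|\mathcal T|=1$, and delete one track otherwise. By Hall's theorem, $\mathcal T$ can be matched perfectly to $\Gamma(\mathcal T)$.

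Thus there is a nonempty matching of waiting machines to open tracks that they like, such that no unmatched waiting machine likes a matched track. Such an \emph{envy-free matching} can be found in polynomial time~\cite{AS22}. Close its tracks. Then (I2) follows from (I1) and $k\ge1$, and (I1) is preserved. Invariant (I3) holds because each set is its own neighbour.

\smallskip\noindent\emph{Case 2: some open track $B$ is liked by no waiting machine.}
Take any waiting machine. It is reasonable and does not like $B$, so it likes all the neighbours of some current track $A$. By (I3), $A$ is open, and clearly $A\ne B$. Apply Lemma~\ref{lem:cross} with
\[
\beta=\del(B)+P/m,
\]
which is at most $P$ by (I1). No waiting machine likes $X_0$, and some waiting machine likes $X_N$. Let $s\ge1$ be the first index for which a waiting machine likes $X_s$. Replace $A$ and $B$ by $X_s$ and $Y_s$. Give $X_s$ to that machine and keep $Y_s$ open. We have
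\begin{align*}
\del(X_s)&\le\max\{\del(A),\ \del(B)+P-\beta\}\le(1-\tfrac1m)P,\\
\del(Y_s)&\le\max\{\del(B),\ \del(A)+\beta\}=\del(A)+\del(B)+P/m.
\end{align*}
These two bounds give (I2) and (I1). No waiting machine likes the neighbour $X_{s-1}$ of $X_s$, which gives (I3).

\smallskip
When $k=0$, invariant (I2) is the claim.
\end{proof}

For an additive valuation, let
\[
w_i=\max\{0,\max_j v_i(j)\}+\max\{0,\max_j(-v_i(j))\}.
\]
The values of two neighbours differ by at most $w_i$.

\begin{theorem}\label{thm:main}
For each of the following guarantees, every schedule has a $(1-\frac1m)\pmax$-delay that provides it to every machine $i$.
\begin{enumerate}
\item[(i)] For arbitrary valuations: $\jobs_i$ has a neighbour worth at least $\mFS_i$.
\item[(ii)] For subadditive valuations: $\jobs_i$ has a neighbour worth at least $\PROP_i$.
\item[(iii)] For additive valuations: $v_i(\jobs_i)\ge\PROP_i-(1-\frac1m)w_i$.
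\end{enumerate}
In (ii) and (iii) the new schedule can be computed in polynomial time with value queries. The same holds in (i) if the shares are given.
\end{theorem}
\begin{proof}
Let machine $i$ like the sets that satisfy the guarantee. This can be tested with $O(n^2)$ value queries. By Lemma~\ref{lem:engine}, it remains to check that $i$ is reasonable.

In (i) and (ii), every partition has a bundle worth at least the share in question. All neighbours of that bundle are liked, because being neighbours is symmetric.

In (iii), put $\theta=\PROP_i-(1-\frac1m)w_i$, so that $v_i(\jobs)=\theta+(m-1)(\theta+w_i)$. If one bundle of a partition is worth less than $\theta$, then another is worth more than $\theta+w_i$. All neighbours of the latter are liked.
\end{proof}

\begin{corollary}\label{cor:mms}
Every feasible instance with additive valuations has a schedule of lateness at most $(1-\frac1m)\pmax$ in which every machine $i$ receives at least
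\begin{enumerate}
\item[(i)] $\MMS_i-(1-\frac1m)w_i$;
\item[(ii)] $(2-\frac1m)\MMS_i$, if all jobs are chores for $i$;
\item[(iii)] $\MMS_i$, if its values all lie in $\{0,1\}$ or all lie in $\{-1,0\}$.
\end{enumerate}
It can be computed in polynomial time from any on-time schedule. If none is given, the same guarantees can be computed in polynomial time with lateness at most $2(1-\frac1m)\pmax$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(iii) to an on-time schedule. Part (i) follows from $\MMS_i\le\PROP_i$. For chores we also have $\MMS_i\le-w_i$, which gives (ii). In (iii), the value received is an integer greater than $\PROP_i-1$, so it is at least $\lfloor\PROP_i\rfloor\ge\MMS_i$.

If no on-time schedule is given, take the jobs in order of deadline and append each to a least loaded machine. By feasibility, the jobs up to and including $j$ have total processing time at most $md_j$. So $j$ completes by $d_j+(1-\frac1m)p_j$, and we start from this schedule instead.
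\end{proof}

\section{Maximin Shares of Goods with Lateness $O(\pmax)$}\label{sec:goods}
A single good may be worth a whole maximin share, so Corollary~\ref{cor:mms} gives no multiplicative guarantee for goods. We obtain one from the following lemma, which is a standard application of iterated rounding~\cite{BF81,LRS11}. Write $p(S)=\sum_{j\in S}p_j$ and $P=\pmax$.

\begin{lemma}\label{lem:round}
Let $0<\varepsilon<1$. Suppose that each of $r\ge1$ machines has a set $U_i$ of goods, each worth at most $g_i\ge0$ to it, and a partition of $U_i$ into \emph{windows}. Then there are pairwise disjoint sets $T_i\subseteq U_i$ such that, for every $i$ and every window $W$ of $U_i$,
\[
v_i(T_i)\ge\frac{1-\varepsilon}{r}\,v_i(U_i)-(1+\varepsilon)g_i,
\qquad
p(T_i\cap W)\le\frac{1-\varepsilon}{r}\,p(W)+\frac{2P}{\varepsilon}.
\]
\end{lemma}
\begin{proof}
Put $\alpha=1+\varepsilon$ and $\beta=2/\varepsilon$, so that $1/\alpha+1/\beta<1$. Start with $x_{ij}=(1-\varepsilon)/r$ for $j\in U_i$. We keep $0\le x_{ij}\le1$ and $\sum_ix_{ij}\le1$, and we never change an integral variable. Call job $j$ \emph{tight} if it has a fractional variable and $\sum_ix_{ij}=1$.

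Release a machine, permanently, once its fractional variables sum to at most $\alpha$. Release a window, permanently, once the sum of $1-x_{ij}$ over its fractional variables is at most $\beta$. We preserve $\sum_ix_{ij}$ for every tight job, $\sum_jv_i(j)x_{ij}$ for every unreleased machine, and $\sum_{j\in W}p_jx_{ij}$ for every unreleased window.

To count these equations, let a fractional variable of value $x$ pay $(1-1/\alpha)x+(1-x)/\alpha$ to its job, $x/\alpha$ to its machine, and $(1-x)/\beta$ to its window. It pays less than $1$ in total. A tight job has at least two fractional variables, which sum to $1$, so it receives at least $1$. So does every unreleased machine or window. Hence, while fractional variables remain, they outnumber the equations. We move along a nonzero solution of the homogeneous system until a variable becomes integral or a new job becomes tight.

This process ends with an integral $x$. Put $T_i=\{j:x_{ij}=1\}$. After its release, a machine loses value at most $\alpha g_i$, and a window gains load at most $\beta P$.
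\end{proof}

\begin{theorem}\label{thm:goods}
Let $0<\varepsilon<\frac12$. Every feasible instance with additive goods has a schedule of lateness at most $(4/\varepsilon^2+3)\pmax$ in which every machine $i$ receives at least $(\frac12-\varepsilon)\MMS_i$.
\end{theorem}
\begin{proof}
Number the jobs in order of deadline, and put $\theta=\frac12-\varepsilon$ and $c=2/\varepsilon^2$. We first reserve a set $T_i$ for every machine, and then place the remaining jobs.

\emph{Reserving jobs.}
Take a maximal matching among the pairs $(i,j)$ with $v_i(j)>\theta\MMS_i$. For a matched machine, $T_i$ consists of its matched job. Let $r$ be the number of unmatched machines. In a feasible partition attaining the maximin share of an unmatched machine $i$, at least $r$ bundles contain no matched job. Let $U_i$ be the union of $r$ of them. Then $v_i(U_i)\ge r\MMS_i$. By maximality, each job of $U_i$ is worth at most $\theta\MMS_i$ to $i$.

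Cut $U_i$, in order, into consecutive windows of load between $crP$ and $(cr+1)P$, where the last window may be lighter. Lemma~\ref{lem:round} gives disjoint sets $T_i\subseteq U_i$ with
\[
v_i(T_i)\ge\bigl(1-\varepsilon-(1+\varepsilon)\theta\bigr)\MMS_i\ge\theta\MMS_i .
\]
By the choice of $c$, we have $p(T_i\cap W)\le p(W)/r$ for every window but the last, and $p(T_i\cap W)\le(c+1)P$ for every window. Let $I$ be an interval of consecutive jobs. Treating separately the first and last windows that meet $I$, we get
\begin{equation}\label{eq:interval}
p(T_i\cap I)\le p(U_i\cap I)/r+2(c+1)P.
\end{equation}

\emph{A fractional schedule.}
For unmatched $i$, let $\pi_i(j)=1/r$ if $j\in U_i$, and $\pi_i(j)=0$ otherwise. Divide the rest of each job equally among the matched machines, which defines their $\pi_i$. If $r=m$ there is no rest, because every $U_i$ equals $\jobs$. Thus $\sum_i\pi_i(j)=1$ for all $j$.

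Every $\pi_i$ is an average of indicator vectors of feasible bundles. This is clear for unmatched machines and when $r=0$. Otherwise, for a matched machine, take the average over all unmatched $i'$ of the $m-r$ bundles of $i'$ outside $U_{i'}$. Therefore $\sum_{j\le t}\pi_i(j)p_j\le d_t$ for all $i$ and $t$.

\emph{Placing the remaining jobs.}
Go through the jobs in order. Let $e_i(t)$ be the load of machine $i$ from jobs $1,\dots,t$, minus $\sum_{j\le t}\pi_i(j)p_j$. These numbers sum to $0$ over $i$. If job $t$ is reserved, give it to its machine. Otherwise give it to a machine with $e_i(t-1)\le0$.

At the start, and immediately after machine $i$ receives an unreserved job, we have $e_i\le P$. Until it receives the next one, $e_i$ rises by at most $2(c+1)P$. This follows from~\eqref{eq:interval} if $i$ is unmatched, and from $|T_i|=1$ if it is matched. So if each machine runs its jobs in order without idling, job $t$ completes by $d_t+(2c+3)P$. Additional goods do not lower any value.
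\end{proof}

\section{Exact Maximin Shares and an FPT Algorithm with Parameters $\#d,\pmax,\vmax$}\label{sec:exact}
In this section the valuations are additive with integer values, and we may assume $\vmax\ge1$. Put $\ell=2\vmax+1$ and $D=\#d\,(\pmax+1)\ell$. The \emph{kind} of job $j$ is the pair $(p_j,d_j)$. Whether a bundle is feasible depends only on how many jobs of each kind it contains.

A \emph{class} is a pair $c=(h,v)$ of a kind and a value, so there are at most $D$ classes. For machine $i$, the \emph{size} $n_{i,c}$ is the number of jobs of kind $h$ that it values at exactly $v$. The \emph{threshold} $t_{i,c}$ is the number that it values at $v$ or more. The \emph{profile} of a bundle, for a machine, is the vector counting its jobs in each class.

\subsection{Bundles of bounded size}
Fix an integer $M\ge D$. A \emph{small instance} has the same kinds and range of values as above, and the following properties.
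\begin{itemize}
\item The jobs of each kind are ranked $1,2,\dots$, and every valuation is non-increasing in the rank.
\item Feasibility is an arbitrary property of the numbers of jobs of each kind.
\item Each machine $i$ has a \emph{witness}, which is a partition of the jobs into $m$ feasible bundles of at most $M$ jobs each. Its \emph{target} $\mu_i$ is its least value for one of these bundles.
\end{itemize}
Thus there are at most $Mm$ jobs, and $|\mu_i|\le M^2$.

Two machines are \emph{similar} if they have the same target and their thresholds differ by at most $m$ in every class. A set $S$ is \emph{regular} for machine $i$ if there are a similar machine $a$, a bundle $W$ of the witness of $a$, and a kind-preserving bijection $\phi:W\to S$ with $v_i(\phi(j))\ge v_a(j)$ for all $j\in W$. A regular set is feasible, has at most $M$ jobs, and is worth at least $\mu_i$ to $i$.

Put $\eta=1/(16DM)$. Our first lemma finds a large team of machines that almost share a valuation.

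\begin{lemma}\label{lem:team}
There is $\gamma=(M\log m)^{-O(D)}$ with the following property. For every nonempty set $H$ of machines, there are a \emph{team} $G\subseteq H$ of at least $\gamma|H|$ pairwise similar machines, a \emph{leader} $a\in G$, and a valuation $u\ge v_a$ with the same range of values, such that:
\begin{enumerate}
\item[(a)] for every job $j$, at least $|G|/(2D)$ members $i$ have $v_i(j)\ge u(j)$;
\item[(b)] in every class of $u$, at most an $\eta$-fraction of the jobs are \emph{doubtful}, meaning that $v_i(j)<u(j)$ for some member $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the pigeonhole principle, pass to a set $G$ of machines that agree on $\mu_i$ and on every $\lfloor t_{i,c}/m\rfloor$. Require also that each class $c$ is either empty for all members, or has size in $[X_c,2X_c)$ for all members, where $X_c$ is a power of two. This keeps a fraction $(M\log m)^{-O(D)}$ of $H$. We ignore the empty classes from now on.

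Call a class $c$ \emph{narrow} if all thresholds $t_{i,c}$ with $i\in G$ lie in one interval of length $\eta X_c$. Call it \emph{spread} if every closed interval of length $4DX_c$ contains the thresholds of at most $|G|/(2D)$ members. No class is both. If $c$ is neither, then some interval of length $\eta X_c$ contains the thresholds of at least $\eta|G|/(8D^2)$ members, and we restrict $G$ to them. A narrow class stays narrow. So after at most $D$ restrictions every class is narrow or spread, and $G$ has the claimed size.

Choose the leader $a$ so that, for every class $c$, at least $|G|/D$ members have $t_{i,c}\ge t_{a,c}$. This is possible because each class rules out fewer than $|G|/D$ candidates. To see this, consider the excluded candidate with the smallest threshold.

List the classes of one kind by decreasing value. The first is not spread, since its thresholds equal its sizes. So the list splits into \emph{runs}, each consisting of a narrow class $c$ followed by a maximal, possibly empty, sequence of spread classes. On all the jobs that the leader places in a class of this run, let $u$ take the value of $c$. Then $u\ge v_a$, and the classes of $u$ are the runs. Let $e$ be the last rank among these jobs.

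We claim that at least $|G|/(2D)$ members have $t_{i,c}\ge e$. If the run consists of $c$ alone, then $e=t_{a,c}$ and the claim follows from the choice of $a$. Otherwise let $c^*$ be a spread class of the run for which $X=X_{c^*}$ is largest. Then $e-t_{a,c}\le2DX$, and $0\le t_{i,c^*}-t_{i,c}\le2DX$ for every member $i$. So a member with $t_{a,c}\le t_{i,c}<e$ has $t_{i,c^*}\in[t_{a,c},\,t_{a,c}+4DX]$. As $c^*$ is spread, there are at most $|G|/(2D)$ such members. The claim again follows from the choice of $a$.

The claim gives (a). Since $c$ is narrow, it also shows that every member has $t_{i,c}\ge e-\eta X_c$. So at most $\eta X_c$ jobs of the run are doubtful, out of at least $X_c$. This gives (b).
\end{proof}

\paragraph{The partition of a team.}
Take the witness of the leader. We permute the jobs within each class of $u$ so that every bundle has at most one doubtful job. To do so, handle the classes of $u$ by increasing size. A class of $N$ jobs meets at least $N/M$ bundles. Together with the earlier classes it has at most $D\eta N\le N/M$ doubtful jobs, so enough of these bundles are still free. Call the resulting partition $\mathcal Q_G$. A set is \emph{doubtful} if it contains a doubtful job. At most $\eta Mm=m/(16D)$ bundles of $\mathcal Q_G$ are doubtful.

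Label each job by its class under $u$ and by whether it is doubtful. The \emph{$G$-pattern} of a set is the vector counting its jobs of each of these at most $2D$ labels. A \emph{copy} is a set with the same $G$-pattern as some bundle of $\mathcal Q_G$. A copy that is not doubtful is regular for all members. A doubtful copy is regular for at least $|G|/(2D)$ members, by (a). Assigning the doubtful copies first, we obtain:
\begin{quote}
$(\ast)$ Any family of at most $|G|$ disjoint copies, of which at most $|G|/(2D)$ are doubtful, can be given to distinct members so that each receives a regular set.
\end{quote}

\begin{lemma}\label{lem:exchange}
There is $E=M^{O(D)}$ with the following property. Let $G$ be a team, and let $\mathcal Q$ be a partition of the jobs into $m$ bundles of at most $M$ jobs, of which $y_\pi$ have $G$-pattern $\pi$. Then there are integers $0\le\hat y_\pi\le\frac{|G|}{m}y_\pi$ with $\sum_\pi\hat y_\pi\ge|G|-E$ such that the following holds. The jobs of any subfamily of $\mathcal Q$ with $\hat y_\pi$ bundles of each pattern $\pi$ can be divided into regular sets for $\sum_\pi\hat y_\pi$ distinct members of $G$.
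\end{lemma}
\begin{proof}
Let $x_\pi$ count the bundles of pattern $\pi$ in $\mathcal Q_G$. Both partitions divide the same jobs into $m$ bundles, so $(y,x)$ lies in the cone
\[
\Bigl\{(y',x')\ge0:\ \sum_\pi y'_\pi\,(\pi,1)=\sum_\pi x'_\pi\,(\pi,1)\Bigr\}.
\]
This system has at most $2(M+1)^{2D}$ variables and $2D+1$ equations, and its columns have $\ell_1$-norm at most $M+1$. By Cramer's rule and Hadamard's inequality, every extreme ray has an integer generator of $\ell_1$-norm at most $(2D+2)(M+1)^{2D+1}$. By Carath\'eodory's theorem, $\frac{|G|}{m}(y,x)$ is a non-negative combination of at most $2(M+1)^{2D}$ such generators.

Round the coefficients down. This gives an integer point $(\hat y,\hat x)\le\frac{|G|}{m}(y,x)$ of the cone with $\sum_\pi\hat y_\pi\ge|G|-M^{O(D)}$. By the equations of the cone, the jobs of a subfamily with pattern counts $\hat y$ can be divided into equally many copies with pattern counts $\hat x$. There are at most $|G|$ of these, and at most $|G|/(16D)$ are doubtful. Now apply $(\ast)$.
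\end{proof}

\begin{lemma}\label{lem:small}
There is an absolute constant $C_0$ such that every small instance with $m\ge M^{C_0D}$ has an allocation of all jobs into feasible bundles of at most $M$ jobs that meets all targets. Moreover, all but at most $m/M$ machines receive a regular set.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:team} repeatedly to split all the machines into teams $G_1,\dots,G_T$. Then $|G_1|\ge\gamma m$ and $T\le1+\gamma^{-1}\ln m$. Put $\lambda_k=|G_k|/m$ and $\mathcal Q=\mathcal Q_{G_1}$. For $k\ge2$, apply Lemma~\ref{lem:exchange} to $G_k$ and $\mathcal Q$ to get numbers $\hat y^k_\pi$. They leave $R\le TE$ machines of these teams unserved.

Recall that $M\ge D\ge3$. If $C_0$ is large enough, each of $\gamma^{-1}$, $E$, $8D$, $2M^2+1$ and $1+\ln m$ is at most $m^{1/10}$. Hence
\begin{equation}\label{eq:room}
|G_1|\ge8D,\qquad R\le m/M,\qquad R\,(2M^2+1)\le|G_1|/(4D).
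\end{equation}

We decide in advance which members of $G_k$ remain unserved, choosing them arbitrarily subject to one condition. Let $q\le|G_k|/(16D)$ be the number of doubtful copies specified by $\hat x$ in the proof of Lemma~\ref{lem:exchange}. The members guaranteed in the proof of Lemma~\ref{lem:team}(a) depend only on the class of the job under $u$. So we can choose, from the patterns alone, $q$ distinct members to receive the doubtful copies. The condition is that these members are served. The other copies are regular for every member.

Let $i$ be an unserved machine. We have $v_i(\jobs)\ge m\mu_i$, and every bundle of $\mathcal Q$ has an integer value of at most $M^2\le\mu_i+2M^2$. So at least $m/(2M^2+1)$ bundles of $\mathcal Q$ are worth at least $\mu_i$ to $i$.

We now place three types of demands on $\mathcal Q$.
\begin{enumerate}
\item Each team $G_k$ with $k\ge2$ demands $\hat y^k_\pi$ bundles of each $G_k$-pattern $\pi$.
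\item Each unserved machine demands one bundle that meets its target.
\item The team $G_1$ demands $\lceil(1-\frac1{2D})|G_1|\rceil$ bundles that are not doubtful for it.
\end{enumerate}
Spread each demand uniformly over the bundles that can serve it. On any one bundle, the first type places weight at most $\sum_{k\ge2}\lambda_k=1-\lambda_1$. By~\eqref{eq:room}, the second type places weight at most $\lambda_1/(4D)$, and the third at most
\[
\frac{(1-\frac3{8D})\,|G_1|}{(1-\frac1{16D})\,m}\le\Bigl(1-\frac1{4D}\Bigr)\lambda_1.
\]
The total is at most $1$. By the integrality of bipartite matching, all demands can be met with distinct bundles.

The first two types serve all machines outside $G_1$ and use exactly $m-|G_1|$ bundles. Of the remaining $|G_1|$ bundles, at most $|G_1|/(2D)$ are doubtful for $G_1$. We give them to $G_1$ by $(\ast)$. Only the $R$ unserved machines may receive a set that is not regular.
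\end{proof}

\subsection{Bundles of arbitrary size}
We return to the original instance. Its bundles may be large, but their profiles can be chosen close to each other.

\begin{lemma}\label{lem:balanced}
There is an integer $K=D^{O(\#d)}$ such that every machine has a feasible partition attaining its maximin share in which any two profiles differ by at most $K$ in each coordinate. The share and such a partition can be computed in FPT time with parameter $D$.
\end{lemma}
\begin{proof}
We use the following bound on Graver elements~\cite{EHK18}. Let an integer matrix have $r$ rows and entries of absolute value at most $\Delta$. Then every integer kernel vector is a sum of integer kernel vectors that lie in the same orthant, vanish wherever it vanishes, and have $\ell_1$-norm at most $(2r\Delta+1)^r$.

Let $A$ be the matrix that maps a profile to its value and, for each deadline, to its load due by that deadline. Let $K$ be the bound above for the matrix $[A\mid-I]$, where $r=\#d+1$ and $\Delta=\max\{\pmax,\vmax\}$. Among the feasible partitions attaining the share, take one that minimizes the sum of the squared Euclidean norms of the profiles.

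Suppose that two profiles $z,z'$ have $|z_c-z'_c|>K$. Decompose the kernel vector $(z-z',A(z-z'))$, and pick a summand $(g,Ag)$ with $g_c\ne0$. Coordinate by coordinate, $z-g$ and $z'+g$ lie between $z$ and $z'$, and their images under $A$ lie between $Az$ and $Az'$. So they are the profiles of two feasible bundles on the same jobs, each worth at least the share. The sum of squares drops by $2\langle g,z-z'-g\rangle>0$, a contradiction.

Every profile is now within $K$ of the average profile in each coordinate, which leaves at most $(2K+1)^D$ candidates. For a given value, the existence of a suitable partition is an integer program with one variable per candidate. Try all sets of candidates that are pairwise within $K$, and use Lenstra's algorithm~\cite{Len83} with binary search on the value.
\end{proof}

\begin{theorem}\label{thm:exact}
There is $m_0=D^{O(\#d\cdot D)}$ such that every feasible instance with integer additive valuations and $m\ge m_0$ has an on-time schedule in which every machine $i$ receives at least $\MMS_i$.
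\end{theorem}
\begin{proof}
Fix the partitions from Lemma~\ref{lem:balanced}. As in the ordering reduction of Bouveret and Lema\^itre~\cite{BL16}, each machine lists its values for the $n_h$ jobs of kind $h$ in non-increasing order, at positions $1,\dots,n_h$. We shorten these lists to get a small instance, solve it, and expand the solution.

\emph{Compression.}
Fix a kind $h$, and count $0$ as an additional threshold of every machine. Cut the positions $0,\dots,n_h$ into consecutive blocks of length $L=2(\ell K+2)m$, the last possibly shorter. A block is \emph{busy} if more than $m/2$ machines have a threshold in it or in the preceding block. There are at most $4(\ell+1)$ busy blocks, and they include the first and the last. The other blocks form at most $4(\ell+1)$ maximal \emph{stretches}.

In a stretch of $g$ positions, let each machine delete exactly $\max\{0,\,g-\ell(K+1)m\}$ entries of its list. It deletes a multiple of $m$ from each class, and leaves at least $Km$ entries of each class from which it deletes. This is possible because $g$ is a multiple of $m$, and a class with $g_c$ entries in the stretch can spare $m\cdot\max\{0,\lfloor g_c/m\rfloor-K\}$ of them.

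Let $m\,b_{i,c}$ be the total number of entries that machine $i$ deletes from class $c$. All machines delete the same number $m\,b_h$ of entries from kind $h$, and $O(\ell^2Km)$ entries remain. The remaining lists define the \emph{compressed instance}, with thresholds $t'_{i,c}$. A bundle is feasible there if adding $b_h$ jobs of each kind $h$ makes it feasible in the original sense.

Either $b_{i,c}=0$ or $b_{i,c}\le n_{i,c}/m-K$. So we can subtract the vector $b_i=(b_{i,c})_c$ from every profile in the partition of machine $i$. This gives a witness whose profiles still differ by at most $K$ in each coordinate. Its bundles have at most $M=O(D^2K)$ jobs, and its target is $\MMS_i$ minus the value of $b_i$. Put $m_0=M^{C_0D}$ and apply Lemma~\ref{lem:small}.

\emph{Expansion.}
If machine $i$ receives a regular set, let $z_i$ be the profile of the corresponding witness bundle, for the machine that owns this witness. Otherwise let $z_i$ be the profile, for $i$, of the bundle that $i$ receives. In both cases $z_i+b_i$ describes a feasible bundle of value at least $\MMS_i$. Summed over all machines, these vectors count exactly $n_h$ jobs of kind $h$.

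For each class $c=(h,v)$, give machine $i$ exactly $z_{i,c}+b_{i,c}$ \emph{tickets} of kind $h$ with \emph{expiry} $t_{i,c}$. We claim that, for every $t\in\{0,\dots,n_h\}$, at most $t$ tickets of kind $h$ have expiry at most $t$.

Given the claim, redeem the tickets of each kind in order of expiry. The holder of a ticket takes its favourite remaining job of that kind in the original instance. The $s$-th ticket has expiry at least $s$, so this job is worth at least the value of the ticket's class. All jobs are then allocated, every bundle is feasible, and every machine receives its maximin share.

To prove the claim, first let $t$ lie in a busy block. All machines delete the same number $mq$ of entries at positions up to $t$. The vectors $b_i$ therefore contribute at most $mq$ tickets with expiry at most $t$. Also, $t_{i,c}\le t$ implies $t'_{i,c}\le t-mq$. So the tickets contributed by the vectors $z_i$ correspond to distinct compressed jobs of rank at most $t-mq$. The total is at most $t$.

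Now let $t$ lie in a block that is not busy. Let $t_i$ be the largest threshold of machine $i$ that is at most $t$. At least half of the machines have $t_i\le t-L$, so $\sum_it_i/m\le t-L/2$.

Consider a machine $i$ with a ticket of expiry at most $t$, and let $c$ be the lowest-valued class of kind $h$ with $t_{i,c}=t_i$. The vector $b_i$ contributes $(t_i-t'_{i,c})/m$ such tickets. If $i$ received a regular set, modelled on the witness of a similar machine $a$, then $z_i$ contributes at most
\[
t'_{a,c}/m+\ell K\le t'_{i,c}/m+1+\ell K.
\]
Otherwise $z_i$ contributes at most $M$, and there are at most $m/M$ such machines. Altogether, the number of tickets with expiry at most $t$ is at most
\[
t-L/2+(\ell K+1)m+m=t.\qedhere
\]
\end{proof}

Besides deciding whether an MMS schedule exists, Jansen et al.\ optimize three objectives over on-time schedules. They minimize the largest shortfall $\max\{0,\MMS_i-v_i(\jobs_i)\}$, minimize the sum of the shortfalls, or maximize the smallest approximation ratio.

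\begin{theorem}\label{thm:fpt}
For feasible instances with integer additive valuations, parameterized by $\{\#d,\pmax,\vmax\}$, we can in FPT time
\begin{enumerate}
\item[(i)] compute all maximin shares;
\item[(ii)] find an on-time schedule that meets all of them, or report that none exists;
\item[(iii)] optimize each of the three objectives, with approximation ratios capped at $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is in Lemma~\ref{lem:balanced}. If $m<m_0$, use the FPT algorithms of~\cite{JLTV24} for the parameters $\{m,\#d,\pmax,\vmax\}$. If $m\ge m_0$, the schedule of Theorem~\ref{thm:exact} is optimal for every objective. Its construction uses Lemma~\ref{lem:balanced}, sorting, counting, bipartite matching, and linear algebra in a dimension bounded in terms of $D$. So it takes FPT time.
\end{proof}

\section{Impossibility Results}\label{sec:lower}

\subsection*{Proportionality requires lateness $(1-\frac1m)\pmax$}
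The following instance extends the two-machine example that Jansen et al.\ use for envy-freeness. It shows that the constant in Theorem~\ref{thm:main} is optimal, even if jobs may also be moved earlier.

\begin{theorem}\label{thm:tight}
Let $m\ge2$, $k\ge1$ and $c<1-\frac1m$. There is a feasible instance, with one deadline and a common additive valuation with values in $\{0,1\}$, in which every schedule of lateness at most $c\,\pmax$ gives some machine less than $\PROP_i-k$.
\end{theorem}
\begin{proof}
Take one job of length $P$ and value $0$, and $(m-1)P$ jobs of length $1$ and value $1$. All deadlines are $P$. The instance is feasible, and $\PROP_i=(1-\frac1m)P$. If the machine with the long job receives at least $\PROP_i-k$, then its last job is late by at least $(1-\frac1m)P-k$. This exceeds $cP$ for large $P$.
\end{proof}

\subsection*{No fraction of the maximin share is guaranteed with lateness below $\pmax/3$}

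\begin{theorem}\label{thm:zero}
For all integers $m\ge5$ and $q\ge1$, there is a feasible instance with processing times in $\{1,3\}$ and values in $\{0,1\}$ such that $\MMS_i\ge q$ for all $i$, but every schedule of lateness less than $1$ gives some machine value $0$.
\end{theorem}
\begin{proof}
There are two jobs of length $1$ with deadline $2$. For each \emph{period} $t=1,\dots,2qm$ there are $m$ jobs of length $3$.
\begin{itemize}
\item If $t\le qm$, two of them are \emph{red} and have deadline $3t+2$. The others have deadline $3t$.
\item If $t>qm$, one of them is \emph{blue} and has deadline $3t+2$. The others have deadline $3t+1$.
\end{itemize}
Three machines value each red job at $1$, and the other $m-3\ge2$ machines value each blue job at $1$. All other values are $0$.

The data are integral, so a schedule of lateness less than $1$ is on time once its idle time is removed. By time $3t+2$ a machine completes at most $t$ long jobs, and $mt$ long jobs are due. Hence every machine gets exactly one job from each period. Such a bundle, with $x$ unit jobs, is feasible if and only if its job from period $t$ has deadline at least $3t+x$ for every $t$. There are two cases.

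If the unit jobs are on different machines, then these two machines must take all the red jobs, and the blue jobs can be placed freely. So a machine that values blue jobs has maximin share at least $q$. But in this case one of the three machines that value red jobs receives nothing of value.

If the unit jobs are on the same machine, then this machine must take all the blue jobs and one red job from each of the first $qm$ periods. The other $qm$ red jobs can be placed freely on the other machines. So a machine that values red jobs has maximin share at least $q$. But in this case one of the machines that value blue jobs receives nothing of value.
\end{proof}

In particular, the threshold $m_0$ in Theorem~\ref{thm:exact} must depend on $\#d$.

\section{Extensions to Admit Travel Times}\label{sec:travel}
A driver must travel from the end of one ride to the start of the next. Suppose that, when job $j'$ directly follows job $j$ on a track, we require $S(j')\ge C(j)+s(j,j')$, where $0\le s(j,j')\le\tau$. No travel precedes the first job of a track. We assume neither symmetry nor the triangle inequality.

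\begin{theorem}
With such travel times, Theorem~\ref{thm:main} holds with delay $(1-\frac1m)(\pmax+2\tau)$.
\end{theorem}
\begin{proof}
Put $P=\pmax+2\tau$ in Lemma~\ref{lem:cross}, and add $\tau$ to the left-hand sides of~\eqref{eq:I} and~\eqref{eq:II}. A valid state then gives two tracks, since only the two pairs of jobs at the crossing are newly consecutive. If both single steps fail, the same computation yields
\[
C(b_{y+1})+\tau<C(a_{x+1})+\beta,\qquad C(a_{x+1})+\tau<C(b_{y+1})+P-\beta.
\]
So $(x+1,y+1)$ is valid. The proofs of Lemma~\ref{lem:engine} and Theorem~\ref{thm:main} are unchanged.
\end{proof}

\section{Alternative Fairness Measures: Envy-Freeness}\label{sec:envy}
An allocation of goods is EF1 if no machine envies another bundle after at most one job is removed from that bundle. Under hard deadlines this fails already for two machines~\cite{JLTV24}. Lateness helps here as well, although our bound is tight only for two machines.

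\begin{theorem}\label{thm:ef}
\begin{enumerate}
\item[(i)] For two machines with monotone non-decreasing valuations, every schedule has a $\frac12\pmax$-delay that is EF1. The constant $\frac12$ is optimal.
\item[(ii)] For any $m$, additive goods and $\varepsilon>0$, every feasible instance has an EF1 schedule in which each job $j$ completes by $(1+\varepsilon)d_j+(1+1/\varepsilon)\pmax$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We combine Lemma~\ref{lem:cross}, for $\beta=P/2$, with a standard cut-and-choose argument~\cite{KSV20}. The difference $v_1(X_s)-v_1(Y_s)$ takes opposite values at $s=0$ and $s=N$. So there are indices $s,s'$ with $|s-s'|\le1$ such that $v_1(X_s)\le v_1(Y_s)$ and $v_1(X_{s'})\ge v_1(Y_{s'})$. Put $X=X_s\cap X_{s'}$ and $Y=Y_s\cap Y_{s'}$. Each of the four bundles has at most one job outside the corresponding intersection.

If $v_1(X)\ge v_1(Y)$, then $v_1(Y_s)\ge v_1(X_s)\ge v_1(Y)$. Otherwise $v_1(X_{s'})\ge v_1(Y_{s'})\ge v_1(X)$. So one of the two pairs is EF1 for machine $1$, whichever track it receives. Let machine $2$ choose from that pair. For additive goods EF1 implies PROP1, so optimality follows from Theorem~\ref{thm:tight}.

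(ii) Round each positive processing time up to a number $\pmax/(1+\varepsilon)^k$ with integer $k\ge0$. Sort the jobs of each rounded length, including length $0$, by deadline. Cut each such list into consecutive groups of $m$ jobs, the last possibly smaller. By the theorem of Biswas and Barman~\cite{BB18}, some EF1 allocation of all jobs gives each machine at most one job from each group.

Suppose that $N_k$ jobs of the $k$-th rounded length are due by time $d$. A machine receives at most $N_k/m+1$ of them. By feasibility, the jobs due by $d$ have total rounded length at most $(1+\varepsilon)md$. Summing over $k$, the load of a machine that is due by $d$ is at most $(1+\varepsilon)d+(1+1/\varepsilon)\pmax$.
\end{proof}

We do not know whether lateness $O(\pmax)$ suffices for EF1 with additive goods on any number of machines. We also do not know the exact lateness at which a positive fraction of the maximin share becomes attainable for goods.

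\end{document}
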